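\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\defeq}{:=}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tmv}{\mathcal{T}_{\textup{mv}}}
\newcommand{\ks}{\kappa^\star}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mk}{\mathbf{K}}
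\newcommand{\mm}{\mathbf{M}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mmu}{\mathbf{U}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}

\title{Simple and Near-Optimal Diagonal Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescaling the rows or columns of a matrix $\ma$ is one of the cheapest ways to speed up an iterative linear solver. Jambulapati, Li, Musco, Sidford, and Tian showed that a rescaling whose condition number is within a factor $1+\eps$ of the optimum $\ks$ can be found in time $\tO(\nnz(\ma)\cdot(\ks)^{1.5})$, for any constant $\eps>0$. Their proof is built on a width-independent solver for packing semidefinite programs.

First, we give a short and self-contained proof of this theorem, including its logarithmic factors. One multiplicative update handles both rows and columns. It needs no normalization, uses sketches of constant size, and is analyzed by the Lieb--Thirring inequality and a telescoping sum. Second, we use the same inequality to rescale a positive definite matrix with known diagonal using $\tO(\sqrt{\ks})$ matrix-vector products. This bound was previously derived from a conjectured solver for mixed packing-covering programs.
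\end{abstract}

\section{Introduction}

Iterative methods solve a positive definite system $\mk x=b$ in a number of steps governed by the condition number $\kappa(\mk)\defeq\lam_{\max}(\mk)/\lam_{\min}(\mk)$. A diagonal rescaling can reduce this number enormously while adding almost nothing to the cost of a step. The best rescaling solves a semidefinite program (SDP), but general SDP solvers cost more than the system we set out to solve. Jambulapati, Li, Musco, Sidford, and Tian \cite{JLMST} overcame this with algorithms whose runtime is nearly linear in the input size and polynomial in the \emph{optimal} condition number. In this paper we give a simpler proof of their theorem.

\subsection{Problem statement}

Let $\ma\in\R^{n\times d}$ have rank $d$. There are two problems, and in each the variable $\mw$ is a nonnegative diagonal matrix.

\medskip\noindent\textbf{Outer scaling.} Given positive definite $\mk\in\R^{d\times d}$, minimize $\kappa(\mw^{1/2}\mk\mw^{1/2})$. We write $\ks_o(\mk)$ for the optimal value. When $\mk=\ma^\top\ma$, this rescales the columns of $\ma$.

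\medskip\noindent\textbf{Inner scaling.} Given $\ma$, minimize $\kappa(\ma^\top\mw\ma)$. We write $\ks_i(\ma)$ for the optimal value. This rescales the rows of $\ma$.

\subsection{Our contributions}

Our main contribution is a new proof of the following result.

\begin{theorem}[Theorem 1 of \cite{JLMST}; informal, see Theorem~\ref{thm:main}]\label{thm:intro}
Fix $\eps>0$. Given $\ma$, one can compute with high probability a $(1+\eps)$-optimal inner scaling in time $\tO(\nnz(\ma)\cdot\ks_i(\ma)^{1.5})$, and a $(1+\eps)$-optimal outer scaling of $\ma^\top\ma$ in time $\tO(\nnz(\ma)\cdot\ks_o(\ma^\top\ma)^{1.5})$.
\end{theorem}

Theorem~\ref{thm:main} has the runtime of the formal statements \cite[Theorems 3 and 4]{JLMST}, without their $\log\log\ks$ factor. Its entire proof is Section~\ref{sec:main}, which relies only on the classical facts in Section~\ref{sec:prelims}.

As a separate application of our main inequality, we improve \cite[Theorem 2]{JLMST}, which uses $\tO(\ks_o(\mk)^{1.5})$ products to scale a matrix given without a factorization. Like the proof of that result, ours starts by normalizing the diagonal of $\mk$.

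\begin{theorem}[informal, see Theorem~\ref{thm:kernel}]\label{thm:introkernel}
Fix $\eps>0$. Given the diagonal of a positive definite $\mk$, one can compute with high probability a $(1+\eps)$-optimal outer scaling using $\tO(\sqrt{\ks_o(\mk)})$ products with $\mk$.
\end{theorem}

This rate is obtained under a conjecture in \cite[Theorem 7]{JLMST}, and is posed as an open question in \cite[Section 1.3]{JLMSST}. Theorem~\ref{thm:introkernel} is not used in the proof of Theorem~\ref{thm:intro}.

\subsection{Our techniques}

Both parts of Theorem~\ref{thm:intro} ask us to make $\mm(x)=\sum_i x_ia_ia_i^\top$ well conditioned, given that $\kappa^{-1}\id\preceq\mm(x^\star)\preceq\id$ for some unknown $x^\star\ge0$. As in \cite{JLMST}, we build the answer as a sum $\ms$ of $\tO(\kappa)$ increments. With $\my\approx\exp(-\ms)$, each increment $\mg$ should roughly satisfy $\mg\preceq\id$ and $\inprod{\my}{\mg}\ge\Tr\my/\kappa$. The difficulty is to find $\mg$.

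In \cite{JLMST}, this is done by a binary search over calls to the packing SDP solver of \cite{JLT}, whose own analysis combines a potential argument with mirror descent. Each round also estimates a trace, a smallest eigenvalue, and $n$ inner products, all with high probability. Outer scaling then requires simulating these steps on an implicit completion of the column space.

We replace all of this by one update. For $q$ of logarithmic size, repeat
\[
x_i\gets x_i\Big(\frac{v_i}{g_i}\Big)^{1/q},\qquad\text{where } v_i=a_i^\top\my a_i\text{ and } g_i=a_i^\top\mm(x)^qa_i,
\]
and let $\mg$ be the average of the iterates $\mm(x)$. The analysis consists of two observations.
\begin{enumerate}
\item By the Lieb--Thirring inequality, a single update from \emph{any} positive $x$ produces a matrix with $\Tr\mm^{q+1}\le\inprod{\my}{\mm}$. This already forces $\norm{\mm}_2\lesssim1$.
\item The updates telescope and $x_i$ stays bounded, so $v_i$ is essentially at most the average value of $g_i$. Summing against $x^\star$ shows that, on average, $\Tr\my/\kappa\lesssim\Tr\mm^q$.
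\end{enumerate}
Eigenvalues noticeably below $1$ contribute almost nothing to $\Tr\mm^q$. Hence the two observations chain into $\Tr\my/\kappa\lesssim\Tr\mm^q\lesssim\Tr\mm^{q+1}\le\inprod{\my}{\mm}$, as required.

The $q$th root makes the scale of $\my$ immaterial up to polynomial factors, so nothing is normalized. Both observations survive in expectation when $v_i$ and $g_i$ are replaced by Gaussian sketches with $O(1)$ rows, so no concentration bound is needed. Finally, the update only looks at the vectors $a_i$, so the analysis can take place in their span. This makes outer scaling the same problem as inner scaling.

\subsection{Related work}

The closest works are \cite{JLMST} and its expanded successor \cite{JLMSST}, which obtains the same $(\ks)^{1.5}$ dependence in a more general framework. From \cite{JLMST} we keep the outer loop, which builds on \cite{LS}, the polynomial approximation of the exponential, and the geometric search for $\ks$. Our potential argument for the outer loop is the usual one for matrix multiplicative weights \cite{AK}. Interior point methods for optimal scaling are developed in \cite{QGHYZ}.

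\medskip\noindent\textbf{Multiplicative updates.} Up to normalization, the noiseless update above is the matrix form of Arimoto's iteration for R\'enyi capacities \cite{Ari}. Chu and Li \cite{CL} recently proved a convergence rate for the matrix form with exact gradients, by viewing it as mirror descent on a surrogate objective. Telescoping a sketched multiplicative update and averaging the iterates is how Cohen, Cousins, Lee, and Yang approximate the John ellipsoid \cite{CCLY}. Schatten norms appear in the packing solver of \cite{JLT}, and a Lieb--Thirring-type inequality controls Taylor remainders in the solver of \cite{ALO}. What we add is the direct analysis above of the unnormalized, noisy update, and its use for scaling.

\medskip\noindent\textbf{Convexity and balancing.} Outer scaling is convex in the logarithms of the weights \cite{SO,BM}. Do\u{g}an, Erg\"ur, and Tsigaridas \cite{DET} prove such convexity for all unitarily invariant norms and give first-order methods for the Frobenius condition number. Section~\ref{sec:kernel} combines this convexity with an analogue of Osborne's balancing step \cite{Osb}, a Hellinger-type progress bound in the spirit of \cite{AP}, and the homotopy $\mk+\lam\id$ used in \cite{JLMST}.

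\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We assume $d\ge2$, since $d=1$ is trivial. The accuracy $\eps\in(0,\frac1{10}]$ is a constant, and $O(\cdot)$ may depend on it. The notation $\tO$ also hides polylogarithmic factors in the dimensions, $\ks$, and the inverse failure probability. We count exact operations on real numbers, including roots and Gaussian samples.

\paragraph{Matrices.} Matrices are in boldface. We write $\inprod{\mx}{\my}=\Tr(\mx\my)$ for symmetric $\mx$ and $\my$, $\norm{\cdot}_2$ for the Euclidean and operator norms, and $\preceq$ for the Loewner order. The cost of multiplying a vector by $\mk\in\R^{d\times d}$ is $\tmv(\mk)=\Omega(d)$. The number of nonzero entries of $\ma$ is $\nnz(\ma)$. We delete zero rows, so that $d\le n\le\nnz(\ma)$.

\paragraph{Technical facts.} We use two trace inequalities (see also \cite[Chapter IX]{Bha}), two standard tools from numerical linear algebra, and one moment computation.

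\begin{fact}[Lieb--Thirring \cite{LT}]\label{fact:lt}
If $\mx,\my\succeq0$ and $p\ge1$ is an integer, then $\Tr\big((\mx^{1/2}\my\mx^{1/2})^p\big)\le\Tr(\mx^p\my^p)$.
\end{fact}

\begin{fact}[Golden--Thompson]\label{fact:gt}
For symmetric $\mx$ and $\my$, $\Tr\exp(\mx+\my)\le\inprod{\exp(\mx)}{\exp(\my)}$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.1]{SV}}]\label{fact:poly}
For $T>0$ and $\gamma\in(0,\frac12]$, there is an explicit polynomial $r$ of degree $O(\sqrt{T\log(1/\gamma)}+\log(1/\gamma))$ with $e^{-\lam}\le r(\lam)^2\le e^{-\lam}+\gamma$ for all $\lam\in[0,T]$.
\end{fact}

The cited theorem approximates $e^{-\lam/2}$ on $[0,T]$ to within $\gamma/8$. Adding $\gamma/8$ gives $r$.

\begin{fact}[Lanczos test, {\cite[Theorem 4.2]{KW}}]\label{fact:test}
Given symmetric $\mh\in\R^{d\times d}$, $0<\sigma<\tau$, and $\delta\in(0,1)$, there is a test running in time $O(\tmv(\mh)\sqrt{\tau/\sigma}\log(d/\delta))$ with the following behavior. It accepts if the spectrum of $\mh$ lies in $[\sigma,\tau]$. It rejects with probability at least $1-\delta$ if the spectrum does not lie in $[(1-\eps)\sigma,(1+\eps)\tau]$.
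\end{fact}

The cited theorem estimates the top eigenvalue of a positive semidefinite matrix from below, to relative error $\xi$, in $O(\xi^{-1/2}\log(d/\delta))$ Lanczos steps. The test applies it to $(\mh-\frac{\sigma+\tau}2\id)^2$ with $\xi=\eps\sigma/\tau$ and compares the result to $(\frac{\tau-\sigma}2)^2$.

\begin{fact}\label{fact:ratio}
Let $F$ be the ratio of two independent $\chi^2$ variables with $k\ge4+8/\eps$ degrees of freedom. Then $\E\log F=0$, and $1\le\E F^c\le e^\eps$ for all $c\in[0,2]$.
\end{fact}

\begin{proof}
The first claim holds by symmetry. Also $\E F^2=\frac{k(k+2)}{(k-2)(k-4)}\le e^{8/(k-4)}\le e^\eps$. By Jensen's inequality, $e^{c\E\log F}\le\E F^c\le(\E F^2)^{c/2}$.
\end{proof}

\section{Near-optimal inner and outer scalings}\label{sec:main}

In this section we prove Theorem~\ref{thm:intro}. Section~\ref{ssec:alg} states the algorithm, Sections~\ref{ssec:inner} and~\ref{ssec:outer} analyze its two loops, and Section~\ref{ssec:together} bounds the runtime.

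\subsection{One algorithm for both problems}\label{ssec:alg}

For inner scaling, let $a_1,\dots,a_m$ be the rows of $\ma$, so $m=n$. For outer scaling, let them be the columns, so $m=d$. Their lengths can be absorbed into the weights, so we assume that they are unit vectors. In both cases they span a space $V$ of dimension $d$. Define
\[
\mm(x)\defeq\sum_{i=1}^m x_ia_ia_i^\top,\quad\text{viewed as an operator on }V.
\]
Traces, eigenvalues and the Loewner order for these operators are all taken on $V$. Then $\mm(w)$ has the same eigenvalues as the $d\times d$ \emph{scaled matrix}, which is $\ma^\top\mw\ma$ or $\mw^{1/2}\ma^\top\ma\mw^{1/2}$ respectively, where $\mw=\diag(w)$. Thus, if $\ks$ is the relevant optimum and $\kappa>\ks$, some $x^\star\ge0$ satisfies
\begin{equation}\label{eq:promise}
\kappa^{-1}\id\preceq\mm(x^\star)\preceq\id.
\end{equation}
Given a guess $\kappa\ge1$, set
\[
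\ell\defeq\log(4d\kappa),\qquad T\defeq\lceil2\kappa\ell/\eps^2\rceil,\qquad R\defeq\eps T/\kappa,\qquad k\defeq4+\lceil8/\eps\rceil.
\]
Let $q$ be the least even integer such that $\gamma\defeq e^{-\eps q}$ is at most $e^{-R}/(8dT)$, and let $N\defeq\lceil q\log(8md)/\eps\rceil$. Let $r$ be the polynomial of Fact~\ref{fact:poly}. Note that $q=O(\ell)$, $N=O(\ell\log n)$, and $\deg r=O(\sqrt\kappa\,\ell)$.

\begin{algorithm}[ht]
\caption{$\mathsf{Scale}(\{a_i\}_{i\le m},\kappa)$}\label{alg:scale}
\begin{algorithmic}[1]
\STATE $w\gets0$
\FOR{rounds $t=1,\dots,T$}
\STATE $\mb\gets r(\mm(w))$ (kept implicit), \ $x_0\gets\frac1{2m}(1,\dots,1)$
\FOR{steps $s=0,\dots,N-1$}
\STATE Draw $\mq$ and $\mq'$, each with $k$ rows and independent standard Gaussian entries
\STATE $x_{s+1,i}\gets x_{s,i}\left(\dfrac{\norm{\mq\mb a_i}_2^2}{\norm{\mq'\mm(x_s)^{q/2}a_i}_2^2}\right)^{1/q}$ for all $i$
\ENDFOR
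\STATE $w\gets w+\frac\eps N\sum_{s=0}^{N-1}x_s$
\ENDFOR
\RETURN $\bar w\defeq w/(\eps T)$
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing a single round}\label{ssec:inner}

Our main inequality bounds the effect of an arbitrary multiplicative change of the weights.

\begin{lemma}\label{lem:lt}
If $x_i>0$ and $x'_i=\rho_ix_i>0$ for all $i$, then $\Tr\mm(x')^{q+1}\le\sum_i\rho_i^{q+1}x_i\,a_i^\top\mm(x)^qa_i$.
\end{lemma}

\begin{proof}
Let $\mc$ have rows $\sqrt{x_i}\,a_i^\top$, and let $\md=\diag(\rho)$. Then $\mm(x')=\mc^\top\md\mc$ has the same nonzero eigenvalues as $\md^{1/2}\mc\mc^\top\md^{1/2}$. By Fact~\ref{fact:lt},
\[
\Tr\mm(x')^{q+1}\le\Tr\big(\md^{q+1}(\mc\mc^\top)^{q+1}\big)=\sum_i\rho_i^{q+1}\big[\mc\,\mm(x)^q\,\mc^\top\big]_{ii}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Assume \eqref{eq:promise}, and consider a round in which $\my\defeq\mb^2$ satisfies $0\prec\my\preceq(1+\gamma)\id$. Write $\mm_s\defeq\mm(x_s)$ and $\mg\defeq\frac1N\sum_{s<N}\mm_s$. Then, over the randomness of this round,
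\[
\E\Tr\mg\le4d,\qquad\E\Tr\mg^{q+1}\le8d,\qquad\E\inprod{\my}{\mg}\ge e^{-3\eps}\,\frac{\Tr\my}\kappa-d\gamma.
\]
\end{lemma}

\begin{proof}
Let $v_i\defeq a_i^\top\my a_i$ and $g_{s,i}\defeq a_i^\top\mm_s^qa_i$. Almost surely these are all positive, and the update reads
\begin{equation}\label{eq:update}
x_{s+1,i}=x_{s,i}\,(F_{s,i}\,v_i/g_{s,i})^{1/q},
\end{equation}
where each $F_{s,i}$, conditionally on $x_s$, has the distribution in Fact~\ref{fact:ratio}. We will not need independence across $i$.

\emph{One step.} Condition on $x_s$, and put $y_i\defeq x_{s,i}(v_i/g_{s,i})^{1/q}$. By Lemma~\ref{lem:lt} and \eqref{eq:update},
\[
\Tr\mm_{s+1}^{q+1}\le\sum_iv_iy_iF_{s,i}^{1+1/q},\qquad\text{while}\qquad\inprod{\my}{\mm_{s+1}}=\sum_iv_iy_iF_{s,i}^{1/q}.
\]
By Fact~\ref{fact:ratio}, both have finite expectation, and
\begin{equation}\label{eq:step}
\E\Tr\mm_{s+1}^{q+1}\le e^\eps\,\E\inprod{\my}{\mm_{s+1}}\le2\,\E\Tr\mm_{s+1}.
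\end{equation}
Since $\lam\le2+\frac14\lam^{q+1}$ for $\lam\ge0$, it follows that $\E\Tr\mm_{s+1}\le2d+\frac12\E\Tr\mm_{s+1}$. Hence $\E\Tr\mm_{s+1}\le4d$ and $\E\Tr\mm_{s+1}^{q+1}\le8d$. These two bounds and \eqref{eq:step} remain true after averaging over $x_s$. The two bounds also hold for $\mm_0\preceq\frac12\id$, and so they hold for $\mg$ by convexity.

\emph{Telescoping.} Taking logarithms in \eqref{eq:update} and averaging over $s$ gives
\[
\log v_i=\frac qN\log\frac{x_{N,i}}{x_{0,i}}+\frac1N\sum_{s<N}\big(\log g_{s,i}-\log F_{s,i}\big).
\]
We have $\E\log F_{s,i}=0$, $\E g_{s,i}<\infty$, and $\E x_{N,i}\le\E\Tr\mm_N\le4d=8md\cdot x_{0,i}$. Taking expectations, Jensen's inequality and the choice of $N$ give $v_i\le\frac{e^\eps}N\sum_{s<N}\E g_{s,i}$. Now sum against $x^\star$ and use both sides of \eqref{eq:promise}:
\begin{equation}\label{eq:tele}
\frac{\Tr\my}\kappa\le\sum_ix_i^\star v_i\le\frac{e^\eps}N\sum_{s<N}\E\inprod{\mm(x^\star)}{\mm_s^q}\le\frac{e^\eps}N\sum_{s<N}\E\Tr\mm_s^q.
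\end{equation}

\emph{Combining.} Splitting at $\lam=e^{-\eps}$ shows that $\lam^q\le e^\eps\lam^{q+1}+\gamma$ for $\lam\ge0$. So for $s\ge1$, \eqref{eq:step} gives
\[
\E\Tr\mm_s^q\le e^{2\eps}\,\E\inprod{\my}{\mm_s}+d\gamma.
\]
This also holds for $s=0$, because $\Tr\mm_0^q\le d\,2^{-q}\le d\gamma$. Substituting into \eqref{eq:tele} proves the last claim.
\end{proof}

\subsection{Summing the increments}\label{ssec:outer}

\begin{lemma}\label{lem:correct}
Assume \eqref{eq:promise}. With probability at least $1-e^{-\ell}$, the output of Algorithm~\ref{alg:scale} satisfies
\begin{equation}\label{eq:goal}
\frac{1-5\eps}\kappa\,\id\preceq\mm(\bar w)\preceq e^\eps\id.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mg_t$ be the matrix $\mg$ of round $t$, so that after this round $\mm(w)$ equals $\ms_t\defeq\eps(\mg_1+\dots+\mg_t)$. Call round $t$ \emph{good} if $\norm{\mg_t}_2\le e^\eps$. Let $\Phi_t\defeq\Tr\exp(-\ms_t)$ if the first $t$ rounds are good, and $\Phi_t\defeq0$ otherwise.\footnote{Nothing after the first bad round matters to the analysis. A run that later divides by zero is simply abandoned.}

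Condition on the first $t-1$ rounds, and suppose that they are good. Write $\ms=\ms_{t-1}$ and $\mg=\mg_t$. Then $\ms\preceq T\id$, so $e^{-\ms}\preceq\my\preceq e^{-\ms}+\gamma\id$ by Fact~\ref{fact:poly}, and Lemma~\ref{lem:round} applies. By Markov's inequality for $\Tr\mg^{q+1}$, round $t$ is bad with probability at most $8d\gamma$. We claim that in either case
\begin{equation}\label{eq:potential}
\Phi_t\le\Phi_{t-1}-\eps(1-\eps)\inprod{e^{-\ms}}{\mg}+\eps d\gamma\Tr\mg^{q+1}.
\end{equation}
If the round is good, this follows from Fact~\ref{fact:gt} and $e^{-\eps\mg}\preceq\id-\eps(1-\eps)\mg$. If it is bad, then $\Phi_t=0$ and $\inprod{e^{-\ms}}{\mg}\le d\norm{\mg}_2\le d\gamma\Tr\mg^{q+1}$.

By Lemma~\ref{lem:round}, $\E\inprod{e^{-\ms}}{\mg}\ge\E\inprod{\my}{\mg}-\gamma\,\E\Tr\mg\ge e^{-3\eps}\Phi_{t-1}/\kappa-5d\gamma$. So \eqref{eq:potential} gives
\[
\E\Phi_t\le\Big(1-\frac{\eps(1-4\eps)}\kappa\Big)\Phi_{t-1}+2d^2\gamma.
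\]
This inequality is trivial if an earlier round was bad. Iterating from $\Phi_0=d$,
\[
\E\Phi_T\le de^{-(1-4\eps)R}+2d^2T\gamma\le2de^{-(1-4\eps)R}.
\]
Therefore all rounds are good and $\Phi_T\le e^{-(1-5\eps)R}$, except with probability at most
\[
8dT\gamma+2de^{-\eps R}\le3de^{-2\ell}\le e^{-\ell}.
\]
On this event $(1-5\eps)R\,\id\preceq\ms_T\preceq\eps Te^\eps\id$. Dividing by $\eps T=\kappa R$ gives \eqref{eq:goal}.
\end{proof}

\subsection{Putting it all together}\label{ssec:together}

\begin{lemma}\label{lem:cost}
A round of Algorithm~\ref{alg:scale} can be implemented in time $O(\nnz(\ma)\sqrt\kappa\log^2(d)\log(n\kappa))$.
\end{lemma}

\begin{proof}
A step applies $\mb$ to the rows of $\mq$ and $\mm(x_s)^{q/2}$ to the rows of $\mq'$, and takes inner products of these $O(1)$ vectors with every $a_i$. A product with any $\mm(x)$ costs $O(\nnz(\ma))$. So a round costs
\[
O\big(\nnz(\ma)\cdot N(\deg r+q)\big)=O\big(\nnz(\ma)\sqrt\kappa\,\ell^2\log n\big).
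\]
This suffices for Theorem~\ref{thm:intro}, and it proves the lemma when $\kappa\le d^6$, since then $\ell=O(\log d)$.

When $\kappa>d^6$, begin the round by reducing $r$ modulo the characteristic polynomial of the current scaled matrix. By the Cayley--Hamilton theorem this changes no $\mb a_i$. It costs $O(d\nnz(\ma)+d^4+d\deg r)=O(\nnz(\ma)\sqrt\kappa\,\ell)$. The steps then need only $O(N(d+q))=O(\kappa^{1/6}\ell^2\log n)=O(\sqrt\kappa\log n)$ products.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a constant $\eps>0$. Let $\ma\in\R^{n\times d}$ have rank $d$, let $\delta\in(0,1)$, and let $\ks$ be $\ks_i(\ma)$ (respectively, $\ks_o(\ma^\top\ma)$). There is an algorithm, not given $\ks$, which with probability at least $1-\delta$ returns a positive diagonal $\mw$ such that $\kappa(\ma^\top\mw\ma)$ (respectively, $\kappa(\mw^{1/2}\ma^\top\ma\mw^{1/2})$) is at most $(1+\eps)\ks$, in time
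\[
O\Big(\nnz(\ma)\cdot(\ks)^{1.5}\cdot\log^2(d)\log^2\frac{n\ks}\delta\Big).
\]
\end{theorem}

\begin{proof}
For each guess $\kappa=1,e^\eps,e^{2\eps},\dots$ in turn, run Algorithm~\ref{alg:scale} independently $J\defeq\lceil\log(2/\delta)/\ell\rceil$ times. Test the scaled matrix of each output against the interval in \eqref{eq:goal} using Fact~\ref{fact:test}, giving the $j$th test overall the failure probability $\delta/(4j^2)$. Return the first output accepted.

With probability at least $1-\delta/2$, no test errs. By Lemma~\ref{lem:correct}, with probability at least $1-\delta/2$ the search ends no later than the first guess exceeding $\ks$, which is at most $e^\eps\ks$. If both events hold, the condition number of the output is at most
\[
\frac{(1+\eps)e^{\eps}}{(1-\eps)(1-5\eps)}\cdot e^\eps\ks=(1+O(\eps))\ks,
\]
and we shrink $\eps$ by a constant factor.

Let $L\defeq\log(n\ks/\delta)$. Each guess up to $e^\eps\ks$ uses $JT=O(\kappa L)$ rounds, and $O(L)$ tests costing $O(\nnz(\ma)\sqrt\kappa L)$ each. By Lemma~\ref{lem:cost} its total cost is $O(\nnz(\ma)\kappa^{1.5}\log^2(d)L^2)$. These bounds form a geometric series.
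\end{proof}

\section{Faster outer scalings without a factorization}\label{sec:kernel}

In this section we prove Theorem~\ref{thm:introkernel}. The inverse of an outer scaling of $\mk$ is an outer scaling of $\mk^{-1}$. So Fact~\ref{fact:lt} controls both ends of the spectrum, and one loop suffices.

Rescale $\mk$ to have unit diagonal, and let $\kappa>\ks_o(\mk)$. Then $\md\preceq\mk\preceq\kappa\md$ for some positive diagonal $\md$. Comparing diagonals gives $\kappa^{-1}\id\preceq\md\preceq\id$. Hence, for all $\lam\ge0$,
\begin{equation}\label{eq:jacobi}
\kappa^{-1}\id\preceq\mk\preceq\kappa\id\qquad\text{and}\qquad\md+\lam\id\preceq\mk+\lam\id\preceq\kappa(\md+\lam\id).
\end{equation}
Both observations are from \cite{JLMST}. Let $p$ be the least even integer with $p\ge\log(2d)/\eps$. For $u\in\R^d$ and $\mmu=\diag(u)$, define
\[
\mh=\mh_\lam(u)\defeq e^{\mmu/2}(\mk+\lam\id)e^{\mmu/2},\qquad f_\lam(u)\defeq\frac1p\log\big(\Tr\mh^p+\Tr\mh^{-p}\big).
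\]
The spectrum of $\mh$ lies in $[e^{-f_\lam(u)},e^{f_\lam(u)}]$. Set $b\defeq\frac12\log\kappa+\eps$ and $\alpha\defeq\eps^2/(4b+4\eps)^2$. By \eqref{eq:jacobi}, the point $u^\star$ with $e^{\mmu^\star}=\kappa^{-1/2}(\md+\lam\id)^{-1}$ has $f_\lam(u^\star)\le b$. We keep $f_\lam$ near $b$ as $\lam$ decreases, by balancing the diagonals of $\mh^p$ and $\mh^{-p}$.

\begin{lemma}\label{lem:balance}
Suppose $f_\lam(u)\le b+2\eps$. Let $\mu_i\defeq[\mh^p]_{ii}$ and $\nu_i\defeq[\mh^{-p}]_{ii}$, and let $z_i$ be within a factor $e^{\alpha}$ of $\sqrt{\nu_i/\mu_i}$. If $u'_i\defeq u_i+\frac1p\log z_i$ and $\lam'\defeq e^{-\alpha/p}\lam$, then $f_{\lam'}(u')\le b+2\eps$.
\end{lemma}

\begin{proof}
First, $f_\lam$ is convex. Indeed, let $\mc=(\mk+\lam\id)^{1/2}$, so that $\mh_\lam(u)$ has the same spectrum as $\mc e^{\mmu}\mc$. H\"older's inequality for Schatten norms, applied to $(\mc e^{\mmu_1/2})(e^{\mmu_2/2}\mc)$, gives
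\[
\Tr\mh_\lam\big(\tfrac{u_1+u_2}2\big)^p\le\sqrt{\Tr\mh_\lam(u_1)^p\cdot\Tr\mh_\lam(u_2)^p}.
\]
The same argument applies to the inverses, and a sum of log-convex functions is log-convex.

Next, let $\Psi\defeq\sum_i(\mu_i+\nu_i)$, so that $\nabla f_\lam(u)=(\mu-\nu)/\Psi$, and let $\theta\defeq\norm{\nabla f_\lam(u)}_1$. Applying Fact~\ref{fact:lt} to both $\mh$ and $\mh^{-1}$,
\[
e^{pf_\lam(u')}\le\sum_i\Big(z_i\mu_i+\frac{\nu_i}{z_i}\Big)\le e^\alpha\sum_i2\sqrt{\mu_i\nu_i}\le e^\alpha\Psi\sqrt{1-\theta^2}.
\]
The last step is the triangle inequality for the plane vectors $(2\sqrt{\mu_i\nu_i},|\mu_i-\nu_i|)$, whose lengths are $\mu_i+\nu_i$. Replacing $\lam$ by $\lam'$ changes each eigenvalue by a factor of at most $e^{\alpha/p}$. Altogether,
\[
f_{\lam'}(u')\le f_\lam(u)+\frac{2\alpha-\theta^2/2}p.
\]
If $f_\lam(u)\le b+\eps$ we are done, since $2\alpha/p\le\eps$. Otherwise, note that $|u_i+\log(1+\lam)|=|\log\mh_{ii}|\le f_\lam(u)$, and likewise for $u^\star$. So $\norm{u-u^\star}_\infty\le2b+2\eps$, and convexity gives $\eps\le f_\lam(u)-f_\lam(u^\star)\le(2b+2\eps)\theta$. Thus $\theta^2\ge4\alpha$, and $f_{\lam'}(u')\le f_\lam(u)$.
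\end{proof}

\begin{theorem}\label{thm:kernel}
Fix a constant $\eps>0$. Let $\mk\in\R^{d\times d}$ be positive definite with known diagonal, let $\delta\in(0,1)$, and let $\ks\defeq\ks_o(\mk)$. There is an algorithm which with probability at least $1-\delta$ returns a positive diagonal $\mw$ with $\kappa(\mw^{1/2}\mk\mw^{1/2})\le(1+\eps)\ks$, in time
\[
O\Big(\tmv(\mk)\cdot\sqrt{\ks}\cdot\log^7(2\ks)\log^2(d)\log^2\frac{d\ks}\delta\Big).
\]
\end{theorem}

\begin{proof}
Suppose first that we are given $\kappa>\ks$. Start from $\lam=\kappa/\eps$ and $u_i=-\log\lam$ for all $i$. By \eqref{eq:jacobi}, $\id\preceq\mh\preceq(1+\eps)\id$, so $f_\lam(u)\le2\eps$. Apply Lemma~\ref{lem:balance} for $S\defeq\lceil2p\alpha^{-1}\log(\kappa/\eps)\rceil$ steps. Then $\lam\le\eps/\kappa$, so $\mk\preceq\mk+\lam\id\preceq e^\eps\mk$. With $\mw=e^{\mmu}$, the spectrum of $\mw^{1/2}\mk\mw^{1/2}$ therefore lies in $[e^{-b-3\eps},e^{b+2\eps}]$. The endpoints have ratio $e^{7\eps}\kappa$.

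We now implement a step. The spectrum of $\mh$ lies in a known interval whose endpoints have ratio $O(\kappa)$. Chebyshev iteration \cite[Chapter 12]{Saa} thus provides a polynomial $\mpp$ in $\mh$, of degree $O(\sqrt\kappa\log(p/\alpha))$, with $e^{-\alpha/p}\mh^{-1}\preceq\mpp\preceq e^{\alpha/p}\mh^{-1}$. Since $\mpp$ commutes with $\mh$, the norm $\norm{\mpp^{p/2}e_i}_2$ is within a factor $e^{\alpha/2}$ of $\sqrt{\nu_i}$. Take
\[
z_i\defeq\norm{\mq\mpp^{p/2}e_i}_2\big/\norm{\mq\mh^{p/2}e_i}_2,
\]
where $\mq$ is a fresh Johnson--Lindenstrauss matrix with $O(\alpha^{-2}\log(dS/\delta))$ rows. With probability at least $1-\delta/(2S)$, it preserves the norms of these $2d$ vectors to within a factor $e^{\alpha/4}$ \cite{DG}, and then every $z_i$ is accurate enough. In total we use
\[
O\big(S\cdot\alpha^{-2}\log(dS/\delta)\cdot p\sqrt\kappa\log(p/\alpha)\big)
\]
products with $\mk$. Since $p=O(\log d)$ and $\alpha^{-1}=O(\log^2(2\kappa))$, this is the stated bound with $\kappa$ in place of $\ks$. Finally, search over $\kappa$ as in the proof of Theorem~\ref{thm:main}, with one run per guess, testing each output against the interval $[e^{-b-3\eps},e^{b+2\eps}]$.
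\end{proof}

\end{document}
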